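\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Bayes Weights at an Arbitrarily Close Significance Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal p-value weights for $J$ tests under a Gaussian prior on the effect sizes. The optimization problem is non-convex. Dobriban, Fortney, Kim and Owen solve it after moving the significance level $q$ by up to $1/(2J)$, which is often more than $q$ itself. We show that the change of level can be made arbitrarily small, and conservative. For any $\eps>0$ we solve the problem at some level in $[(1-\eps)q,q]$, to $d$ bits of accuracy, at a cost polynomial in $d$. The cost is nearly linear in $J$ for fixed $\eps$, and nearly linear in $1/\eps$ for fixed $J$. The exponent of $1/\eps$ is optimal under the strong exponential time hypothesis, and the case $\eps=0$ is NP-hard.
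\end{abstract}

\tableofcontents

\section{Introduction}

A genome-wide association study tests a very large number $J$ of hypotheses with a small total error budget, typically $\alpha=0.05$. Earlier studies of related traits suggest where the budget is best spent. The weighted Bonferroni method uses this information by comparing the $i$-th p-value with $qw_i$, where $q=\alpha/J$ and the weights $w_i\ge0$ have average one.

\citet{dfko} describe the earlier evidence by Gaussian priors on the effect sizes. They call the weights that maximize the expected number of rejections the \emph{Bayes weights}. Although the maximization is non-convex, they find these weights when $q$ is below a threshold that depends on the priors. For general priors and levels, they find in $O(J\log J)$ steps the Bayes weights for another level $q^*$, with
\begin{equation}\label{old}
|q^*-q|\le 1/(2J).
\end{equation}

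This bound lets the error budget move by $1/2$ in either direction. At $\alpha=0.05$, that is ten times the budget. We will see that the constant in \eqref{old} cannot be improved by any method that maximizes the Lagrangian, as theirs does.

We give a different method, which replaces \eqref{old} by
\[
(1-\eps)q\le q^*\le q
\]
for any $\eps>0$ and all priors. Up to a factor polynomial in $\log(J/\eps)$ and in the number of bits of accuracy, it costs $\min(J/\eps^4,\,J^2/\eps)$. Thus we can stay within one percent of the nominal level at a cost nearly linear in $J$, and within any inverse power of $J$ at polynomial cost.

We also show that some change of level is necessary. Solving the problem at $q$ itself is NP-hard. Under the strong exponential time hypothesis, the factor $1/\eps$ cannot be replaced by a smaller power.

Section~\ref{sec:rel} reviews related work, and Section~\ref{sec:thy} states the results. The supplementary material (Section~\ref{proofs}) contains the proofs and the algorithm.

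\section{Related Work}\label{sec:rel}

Optimal weighting goes back to \citet{spj}. For known Gaussian effects, explicit weights were found by \citet{rubin} and \citet{rw}. \citet{westfall} placed priors on the effects and optimized numerically over a few tests. The work closest to ours is \citet{dfko}, and \eqref{old} is the best earlier bound that we know for their problem. Later, \citet{princessp} treated constrained weights in models with concave power functions.

In optimization, our problem is a continuous nonlinear knapsack problem. The concave case can be solved to high accuracy \citep{hochbaum}. For general objectives, a maximizer of the Lagrangian is optimal for the budget that it spends \citep{everett}, and the duality gap is controlled by the non-concavity of a single summand \citep{ae,ub16}. \citet{ub14} prove hardness for sums of sigmoids, and \citet{fravel} give algorithms for identical summands of probit type.

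Dynamic programming with rounding is the classical way to approximate knapsack problems \citep{ik}. Used directly, it reaches an error of $2^{-d}$ at a cost exponential in $d$. It can also give a solution that slightly overspends the budget and is at least as good as all solutions that respect it; see \citet{dy} and \citet{herzel} for guarantees of this kind. Such a solution need not be optimal for the budget that it actually spends, which is the property we need. We use rounded dynamic programs as a subroutine, accelerated by monotone matrix searching \citep{smawk}. Our contribution is a way to refine them repeatedly without letting them grow.

\section{Theoretical results}\label{sec:thy}

\subsection{Background}

We follow the model of \citet{dfko}. The statistic $T_i\sim\mathcal N(\mu_i,1)$ gives the p-value $P_i=\Phi(T_i)$ for the null hypothesis $\mu_i\ge0$. We reject if $P_i\le qw_i$. When the weights sum to $J$, the expected number of false rejections is at most $\alpha=Jq$, and so is the family-wise error rate.

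The priors are $\mu_i\sim\mathcal N(\eta_i,\sigma_i^2)$ with $\sigma_i>0$. Put $\gamma_i=(1+\sigma_i^2)^{1/2}$. Averaged over the prior, a test at threshold $z\in[0,1]$ rejects with probability
\[
f_i(z)=\Phi\left\{\frac{\Phi^{-1}(z)-\eta_i}{\gamma_i}\right\}.
\]
We work with the thresholds $x_i=qw_i$, and write $F(x)=\sum_i f_i(x_i)$ and $s(x)=\sum_i x_i$. The Bayes weights at level $q$ attain $V(Jq)$, where
\begin{equation}\label{problem}
V(t)=\max\{F(x):x\in[0,1]^J,\ s(x)=t\}.
\end{equation}
We say that weights $w\in[0,1/q]^J$ with sum $J$ \emph{solve the problem to $d$ bits at level $q$} if $F(qw)\ge V(Jq)-2^{-d}$. The error is in the total expected number of rejections, and is not divided by $J$. As usual for problems with irrational solutions, we regard a cost polynomial in $d$ as the numerical counterpart of an exact solution.

A \emph{step} is an arithmetic operation, a comparison, a rounding, or an evaluation of $\Phi$, $\Phi^{-1}$, a logarithm or a square root. Like \citet{dfko}, we charge a constant number of function evaluations for solving a monotone equation in one unknown. We also consider the \emph{bit model}, in which the inputs are rational and all computation is charged by the bit.

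\subsection{The Lagrangian can miss almost the whole budget}

The bound \eqref{old} comes from maximizing $F(x)-\nu s(x)$ for a suitable multiplier $\nu$. The next result shows the limit of that approach.

\begin{proposition}[Levels missed by the Lagrangian]\label{gap}
For every $J$ and $\theta\in(0,1)$, there are priors such that, for all $\nu$, every maximizer of $F-\nu s$ on $[0,1]^J$ has $s(x)\le\theta$ or $s(x)\ge1$.
\end{proposition}

Taking $\alpha=1/2$ shows that the constant in \eqref{old} is sharp for such methods. At $\alpha=0.05$, they may have to spend either almost none of the budget or twenty times the budget.

\subsection{The level can be kept arbitrarily close}

Our main result has no condition on the priors or on the size of $q$.

\begin{theorem}[Weights at an arbitrarily close level]\label{main}
Let $q\in(0,1]$, $\eps\in(0,1/2]$ and $d\ge1$, and put $B=d+\log(J/\eps)$. A deterministic algorithm finds a level $q^*$ with
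\[
(1-\eps)q\le q^*\le q,
\]
and weights that solve the Bayes weights problem to $d$ bits at level $q^*$, in
\[
O\left\{\min\left(\frac{J}{\eps^4},\frac{J^2}{\eps}\right)B^{11}\right\}
\]
steps. The implied constant is absolute. In the bit model, the same task takes time $1/\eps$ multiplied by a polynomial in $d$ and the input length.
\end{theorem}

Since $q^*\le q$, testing at level $q^*$ keeps the nominal error guarantee. Choosing $\eps=\min(1/2,\theta/\alpha)$ replaces $1/(2J)$ in \eqref{old} by $\theta/J$, for any $\theta>0$. The level $q^*$ is chosen by the algorithm and may depend on $d$. The constants in our proof are large, and we have not implemented the method.

The algorithm examines $V$ on a short interval of budgets, at a limited resolution. If $V$ rises visibly above one of its chords, then subtracting the chord creates an interior maximum. A dynamic program finds this maximum to any accuracy, and we are done. Otherwise $V$ looks convex, and we cut the interval in two. Convexity forces the good solutions for the two parts to have almost disjoint sets of partial sums $x_1+\dots+x_j$. Hence one part needs little more than its proportional share of the states of the dynamic program. We continue in that part, with a program of the same size and a smaller error.

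\subsection{The level cannot be kept fixed}

The next result concerns the bit model. The strong exponential time hypothesis says that no $c>0$ allows $k$-SAT on $N$ variables to be solved in time $O(2^{(1-c)N})$ for all $k$.

\begin{theorem}[Optimal dependence on the tolerance]\label{hard}
The task of Theorem~\ref{main} has the following lower bounds.
\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, it cannot be performed with $q^*=q$ in time polynomial in $d$ and the input length.
\item Under the strong exponential time hypothesis, there is no $c\in(0,1)$ for which it can be performed in time $(1/\eps)^{1-c}$ multiplied by a polynomial in $d$ and the input length.
\end{enumerate}
\end{theorem}

Together, the two theorems identify the exponent of $1/\eps$ as one. The hard instances have $q$ near $3/4$. We do not determine whether the case $q^*=q$ remains hard when $Jq$ is bounded.

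\section*{Supplementary material}

Section~\ref{shape} collects facts about the summands. Sections~\ref{pf:gap}, \ref{pf:main} and \ref{pf:hard} prove the three results in order. The method is summarized in Algorithm~\ref{alg}.

\section{Proofs}\label{proofs}

\subsection{The shape of the summands}\label{shape}

We first recall calculations from \citet{dfko}. With $c=\Phi^{-1}(z)$,
\[
\log f_i'(z)=\frac{c^2}{2}-\frac{(c-\eta_i)^2}{2\gamma_i^2}-\log\gamma_i .
\]
This is a strictly convex quadratic in $c$. Thus $f_i$ is increasing, strictly concave on $[0,\zeta_i]$ and strictly convex on $[\zeta_i,1]$, where $\zeta_i=\Phi(-\eta_i/\sigma_i^2)$. Its derivative tends to infinity at $0$ and at $1$.

Let $z_i(\nu)$ maximize $f_i(z)-\nu z$ on $[0,\zeta_i]$. It is continuous and non-increasing in $\nu$. It equals $\zeta_i$ for $\nu\le0$, and for $\nu>0$,
\begin{equation}\label{zi}
z_i(\nu)=\Phi\left(-\frac{\eta_i+\gamma_i\sqrt{\max\{0,\ \eta_i^2+2\sigma_i^2\log(\gamma_i\nu)\}}}{\sigma_i^2}\right).
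\end{equation}
On any closed subinterval of $[0,1]$, the function $f_i(z)-\nu z$ is maximized at the right endpoint or at the point nearest to $z_i(\nu)$. So this maximum costs $O(1)$ steps. We write $Z(\nu)=\sum_i z_i(\nu)$.

The following family of priors is used for both negative results. Here $\varphi$ is the standard normal density.

\begin{lemma}\label{gadget}
For $r\in(0,1)$, put $c=\Phi^{-1}(r)$, $y=\Phi^{-1}\{(1+r)/2\}$, $\gamma=2\varphi(y)/\varphi(c)$ and $\eta=c-\gamma y$. Then $\gamma>1$. If $f$ is the summand with these parameters, then
\[
\psi_r(z)=(1+z)/2-f(z)
\]
is non-negative on $[0,1]$ and vanishes only at $r$ and $1$. There are absolute constants $c_0,C_0>0$ such that, for $r\in[1/4,1/2]$,
\[
\psi_r(z)\ge c_0\min\{(z-r)^2,(1-z)^2\}\quad(0\le z\le1),\qquad
\psi_r(z)\le C_0(z-r)^2\quad(|z-r|\le1/8).
\]
\end{lemma}

\begin{proof}
We have $y>c$ and $\Phi(-y)=\Phi(-c)/2$. So $\gamma$ is the ratio of the normal hazard rate $\varphi(t)/\Phi(-t)$ at $y$ to its value at $c$. The hazard rate is strictly increasing, hence $\gamma>1$.

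Substitution gives $\psi_r(r)=\psi_r'(r)=\psi_r(1)=0$. By Rolle's theorem, $f'(r')=1/2$ for some $r'\in(r,1)$. Since $\log f'$ is a strictly convex quadratic in $\Phi^{-1}(z)$, the function $\psi_r$ strictly decreases on $[0,r]$, increases on $[r,r']$ and decreases on $[r',1]$. Also $\psi_r''(r)>0$. This proves the claim about zeros.

Now let $r$ range over $[1/4,1/2]$. The parameters are continuous in $r$. By compactness, $\psi_r''$ is uniformly bounded on $|z-r|\le1/8$, and uniformly positive on a neighborhood of $r$ of fixed size. Also $\psi_r'\le-1$ on a fixed neighborhood of $1$. Outside these two neighborhoods, $\psi_r(z)$ is positive and jointly continuous on a compact set, so it is bounded away from zero. Both inequalities follow.
\end{proof}

\subsection{Proof of Proposition \ref{gap} - Levels missed by the Lagrangian}\label{pf:gap}

Give all tests the prior of Lemma~\ref{gadget} with $r=\theta/J$. Each coordinate of a maximizer must maximize $(1/2-\nu)z-\psi_r(z)$. If $\nu<1/2$, the only such point is $1$. If $\nu=1/2$, the points are $r$ and $1$. If $\nu>1/2$, every $z>r$ is worse than $r$. So either some coordinate equals $1$, or all are at most $r$. \qed

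\subsection{Proof of Theorem \ref{main} - Weights at an arbitrarily close level}\label{pf:main}

All vectors below lie in $[0,1]^J$, and $s_j(x)=x_1+\dots+x_j$. It is enough to find $y$ with
\begin{equation}\label{goal}
(1-\eps)\alpha\le s(y)\le\alpha,\qquad F(y)\ge V(s(y))-2^{-d}.
\end{equation}
We then return $q^*=s(y)/J$ and $w_i=y_i/q^*$.

Let $L$ be the least positive integer such that, with $n=1000L$,
\begin{equation}\label{Ldef}
20n^2J(3/4)^L\le2^{-d-1}.
\end{equation}
Then $L$ and $n$ are $O(d+\log J)$. The algorithm passes through stages $0,1,\dots,L$, unless it stops earlier. We define the stages, describe the dynamic program, and then show how to stop or advance.

\subsubsection{Stages}

A \emph{stage} consists of
\begin{itemize}
\item an interval of budgets $I=[a,b]\subset[(1-\eps)\alpha,\alpha]$, of length $\ell>0$;
\item an interval of slopes $\Lambda=[\lambda,\lambda+\Delta]$, with $\Delta>0$;
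\item two pairs of numbers $(a,H_a)$ and $(b,H_b)$, called \emph{anchors};
\item for each layer $j=1,\dots,J-1$, a list of closed intervals, called \emph{windows}.
\end{itemize}
Let $N$ be the number of windows and $S$ the sum of their lengths, over all layers. Define
\[
\rho=\frac{\ell}{n},\qquad \delta=\frac{\ell}{n^4},\qquad e=\Delta\delta,\qquad E=\frac{\Delta\ell}{10n^2},
\]
\[
D=\min\{Z(\lambda),\alpha\}-\min\{Z(\lambda+\Delta),\alpha\}.
\]

We replace $V$ by a majorant with controlled slopes. A \emph{generator} is an anchor, or a pair $(s(x),F(x))$ with $s(x)\in I$. Let $\kappa(u)=\min\{\lambda u,(\lambda+\Delta)u\}$, and
\[
G(t)=\max\{H+\kappa(t-p):(p,H)\text{ is a generator}\},\qquad t\in I.
\]
Then $V\le G$ on $I$, and all difference quotients of $G$ lie in $\Lambda$. Call $x$ \emph{tight} if $s(x)\in I$ and $F(x)=G(s(x))$. If the generator of $x$ attains $G(t)$ for some $t$, then $x$ is tight, because
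\[
G(t)\ge G(s(x))+\kappa(t-s(x))\ge F(x)+\kappa(t-s(x))=G(t).
\]

Stage $r$ will satisfy three conditions.
\begin{enumerate}
\item[(A)] Every tight $x$ has $s(x)\in[a+\delta,b-\delta]$, and $s_j(x)$ lies in a window of layer $j$ for $1\le j<J$.
\item[(B)] For all $t<t'$ in $I$,
\[
(\lambda+\Delta/n)(t'-t)-E\le G(t')-G(t)\le(\lambda+\Delta-\Delta/n)(t'-t)+E.
\]
\item[(C)] $(S+JD)/\ell\le(2J/\eps)(1+11/n)^r$ and $N\le J+6rnJ/\eps$.
\end{enumerate}
Since $r\le L$, condition (C) implies
\begin{equation}\label{size}
S+JD\le3J\ell/\eps,\qquad N\le7LnJ/\eps.
\end{equation}
Condition (B) implies that a tight vector exists. Indeed, at the midpoint of $I$, the function $G$ exceeds both anchor terms by at least $\Delta\ell/(2n)-E>0$.

For stage $0$, take $I=[(1-\eps)\alpha,\alpha]$, $\Delta=20n^2J/\ell$, $\lambda=-\Delta/2$ and $H_a=H_b=2J$. Give each layer the single window $[0,\alpha]$. Then $0\le G\le2J=E$, which proves (B). Within $\delta$ of either endpoint, $G\ge2J-10J/n^2>J\ge F$, which proves (A). Finally $S\le J\alpha$ and $D\le\alpha$, which proves (C).

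\subsubsection{The dynamic program}

Consider a directed graph with layers $0,\dots,J$. Each node $v$ has a position $p(v)$ and a \emph{range} $[p(v),p(v)+\delta]$. Each edge joins consecutive layers and carries a closed subinterval of $[0,1]$, its \emph{cell}. A path runs from layer $0$ to layer $J$, and its \emph{box} is the product of its cells. We require:
\begin{enumerate}
\item[(G1)] If $x$ is in the box of a path, then $s_j(x)$ is in the range of its node in layer $j$.
\item[(G2)] All ranges in layer $J$ lie in $I$.
\item[(G3)] Every tight vector is in the box of some path.
\end{enumerate}

Fix a slope $\mu$, and a \emph{bonus} in $\mathbb R\cup\{-\infty\}$ for each node in layer $J$. The \emph{score} of a path is the maximum of $F-\mu s$ on its box, plus the bonus of its last node. A \emph{search with tolerance $\tau$} computes, for every node and to within $\tau$, the best score of a path through that node. If the best score overall is finite, it also returns a path and a vector $y$ in its box, such that $F(y)-\mu s(y)$ plus the bonus is within $\tau$ of that score. Positive tolerances are needed only in the bit model.

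\begin{lemma}\label{graph}
For a stage satisfying (A)--(C), a graph satisfying (G1)--(G3) can be built and searched in $O(M\log^2M)$ steps. We may take either
\[
M=J^2n^4/\eps\qquad\text{or}\qquad M=J(1+\alpha)^2n^8/\eps^2 .
\]
\end{lemma}

\begin{proof}
In both constructions, we keep a node in a layer $j\ge1$ only if its range meets a window of that layer. For $j=J$ we use the window $[a+\delta,b-\delta]$. This gives (G2). By (A), it removes no path whose box contains a tight vector.

Suppose that the positions in each layer lie on a grid of mesh $h\le\delta$. A window $A$ admits at most $(|A|+\delta)/h+1$ positions. By \eqref{size}, the total number of positions over all layers is
\begin{equation}\label{count}
O\{J\ell/(\eps h)\}.
\end{equation}

\emph{First graph.} Let $h=\delta/J$. The node $(j,K)$, for an integer $K\ge0$, has position $Kh$. Layer $0$ contains only $(0,0)$. For $0\le kh\le1$, the edge from $(j-1,K)$ to $(j,K+k)$ has cell $[kh,(k+1)h]\cap[0,1]$. The rounding errors sum to at most $Jh=\delta$, which gives (G1). The cells cover $[0,1]$, which gives (G3). By \eqref{count} there are $O(J^2n^4/\eps)$ nodes.

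\emph{Second graph.} We first describe a tight vector $x$. By (A), $s(x)$ is interior to $I$. So for $y$ near $x$, and $u=s(y)-s(x)$,
\[
F(y)-F(x)\le G(s(y))-G(s(x))\le\max\{\lambda u,(\lambda+\Delta)u\}.
\]
No coordinate of $x$ is zero, since $f_i'(0+)=\infty$. Not all equal one, since $s(x)<\alpha\le J$. Varying one coordinate shows that $f_i'(x_i)\in\Lambda$ whenever $x_i<1$. Varying two with a fixed sum shows that these derivatives have a common value $\nu$. By strict convexity, it also shows that at most one coordinate has $\zeta_i<x_i<1$. At most $\lfloor\alpha\rfloor$ coordinates equal one. Therefore $x_i=z_i(\nu)$, except for at most $\bar m=\lfloor\alpha\rfloor+1$ coordinates, for which $x_i>z_i(\nu)$. In particular, $Z(\nu)\le\alpha$.

On the interval $\{\nu\in\Lambda:Z(\nu)\le\alpha\}$, the continuous function $Z$ decreases by $D$. By solving monotone equations, divide this interval into at most $1+2D/\delta=O(n^4/\eps)$ pieces $[\nu_1,\nu_2]$ with $Z(\nu_1)-Z(\nu_2)\le\delta/2$. The graph has a separate component for each piece.

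For one piece, put $\xi_i=z_i(\nu_2)$ and $h=\delta/(2\bar m)$. The node $(j,K,m)$, with $0\le m\le\bar m$, has position $\xi_1+\dots+\xi_j+Kh$. Layer $0$ contains only $(0,0,0)$. The edges from $(j-1,K,m)$ are
\begin{itemize}
\item one edge to $(j,K,m)$, with cell $[z_j(\nu_2),z_j(\nu_1)]$;
\item for $m<\bar m$ and $0\le kh\le1-\xi_j$, an edge to $(j,K+k,m+1)$, with cell $[\xi_j+kh,\xi_j+(k+1)h]\cap[0,1]$.
\end{itemize}
Along a path, the cells of each kind have total length at most $\delta/2$. This gives (G1), and the description of tight vectors gives (G3). By \eqref{count}, each component has $O(\bar m^2Jn^4/\eps)$ nodes, as required.

\emph{Searching.} The score is a sum of edge weights and a bonus. So a search consists of a forward and a backward longest path computation. We do not list the edges. Edges of the first kind in the second graph take linear time. The other updates, up to a reversal of order in the backward pass, have the form
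\[
U'(K')=\max_K\{U(K)+\omega(K'-K)\},
\]
where $\omega(k)$ is the maximum of $f_j(z)-\mu z$ on the $k$-th cell. We discard the $K$ with $U(K)=-\infty$.

For a function $\phi$, the map $u\mapsto\max_{0\le v\le h}\phi(u+v)$ is concave if $\phi$ is concave, and convex if $\phi$ is convex. Hence the allowed $k$ split into $O(1)$ intervals on which $\omega$ is concave or convex. Here the cells containing $\zeta_j$ or $1$ are treated singly.

Fix one such interval. For each $K'$, the allowed $K$ are consecutive in the sorted list of indices. Split them into $O(\log M)$ dyadic blocks of that list. For each block, form the matrix with entries $U(K)+\omega(K'-K)$, whose columns are the block and whose rows are the $K'$ that use it. The difference of any two columns is monotone in the row index, in a direction determined by whether $\omega$ is concave or convex. So after scanning the middle row, we may restrict earlier rows to one side of its best column, and later rows to the other side. Recursion finds all row maxima, with $O(\log M)$ steps per row and column. All matrices together have $O(M\log M)$ rows and columns. Stored maximizers give the path and the vector $y$.
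\end{proof}

\subsubsection{Either a solution or a convex approximation}

\begin{lemma}\label{dichotomy}
For a stage satisfying (A)--(C), at most two searches produce either a vector satisfying \eqref{goal}, or a convex piecewise linear function $g$ with slopes in $\Lambda$ such that
\begin{equation}\label{sandwich}
g-2e\le G\le g+8e\quad\text{on }I.
\end{equation}
\end{lemma}

\begin{proof}
Search with slope $\lambda$, zero bonuses and tolerance $e$. Let $\widehat U(v)$ be the value computed at a node $v$ in layer $J$. Let $\widehat G(t)$ be the maximum of the two anchor terms and the terms
\[
\widehat U(v)+\lambda p(v)+\kappa(t-p(v)).
\]
The map $u\mapsto\lambda u+\kappa(t-u)$ is $\Delta$-Lipschitz. So (G1) and (G2) give $\widehat G\le G+2e$. Since $G(t)$ is attained by an anchor or a tight vector, (G1) and (G3) give $G\le\widehat G+2e$.

Let $g$ be the greatest convex minorant of $\widehat G$ on $I$. Its slopes are difference quotients of $\widehat G$, so they lie in $\Lambda$. If $\widehat G\le g+6e$, then \eqref{sandwich} holds.

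Otherwise there is an interval $[t_1,t_2]$ on which $g$ is affine, such that $\widehat G=g$ at both ends and $\widehat G>g+6e$ somewhere inside. Let $\mu$ be the slope of $g$ there. Put $W(t)=G(t)-\mu t$, and let $W^*=W(t^*)$ be its maximum on $[t_1,t_2]$. Since $|G-\widehat G|\le2e$,
\begin{equation}\label{bump}
W^*>\max\{W(t_1),W(t_2)\}+2e.
\end{equation}

Let the generator $(p,H)$ attain $G(t^*)$. The function $t\mapsto H+\kappa(t-p)-\mu t$ is at most $W$, and equals $W^*$ at $t^*$. It is non-decreasing to the left of $p$ and non-increasing to the right. If $p\le t_1$, then $W(t_1)\ge W^*$, contradicting \eqref{bump}. The case $p\ge t_2$ is excluded in the same way. So the generator comes from a tight vector $x$, with $t_1<s(x)<t_2$ and $F(x)-\mu s(x)\ge W^*$.

Search again, with slope $\mu$ and tolerance $\tau=\min(e,2^{-d})$. Give bonus $0$ to nodes whose range meets $[t_1,t_2]$, and $-\infty$ to the others. The returned vector $y$ has $s(y)\in I$, within $\delta$ of $[t_1,t_2]$. By (G3),
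\[
W(s(y))\ge F(y)-\mu s(y)\ge W^*-\tau.
\]
Since $W$ is $\Delta$-Lipschitz, \eqref{bump} forces $s(y)\in[t_1,t_2]$. Therefore
\[
V(s(y))\le G(s(y))\le W^*+\mu s(y)\le F(y)+\tau.\qedhere
\]
\end{proof}

\subsubsection{Passing to the next stage}

\begin{lemma}\label{advance}
Suppose that stage $r<L$ satisfies (A)--(C), and that $g$ is as in Lemma~\ref{dichotomy}. At most two more searches produce a stage $r+1$ that satisfies (A)--(C), with $I'\subset I$ and $\Delta'\le3\Delta/4$.
\end{lemma}

\begin{proof}
Primes denote quantities of the new stage.

\emph{Step 1: splitting the budgets and the slopes.} We have $(E+10e)/\rho\le\Delta/(4n)$. By (B) and \eqref{sandwich}, the chord of $g$ over $[a,a+\rho]$ has slope at least $\lambda+3\Delta/(4n)$. Its chord over $[b-\rho,b]$ has slope at most $\lambda+\Delta-3\Delta/(4n)$. By convexity, all slopes of $g$ on $[a+\rho,b-\rho]$ lie between these two numbers.

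For each of the slopes $\nu=\lambda+\Delta/4+2i\Delta/n$, $0\le i\le n/4$, choose a minimizer of $g(t)-\nu t$ on $I$. These minimizers are non-decreasing in $i$. So two consecutive slopes $\nu_-<\nu_+$ have minimizers with $0\le t_+-t_-\le4\rho$. The slopes of $g$ are at most $\nu_-$ on $[a,t_-]$, and at least $\nu_+$ on $[t_+,b]$.

Split $\Lambda$ at $(\nu_-+\nu_+)/2$ into a lower part $\Lambda_-$ and an upper part $\Lambda_+$. Both have length between $\Delta/4$ and $3\Delta/4$. Their values of $D$ satisfy $D_-+D_+=D$.

Divide $I$ into $n$ closed blocks of length $\rho$. Let $I_-$ be the union of the blocks inside $[a+\rho,t_--\rho]$, and $I_+$ the union of those inside $[t_++\rho,b-\rho]$. One of them may be empty. We lose the two end blocks, and at most seven blocks that meet $(t_--\rho,t_++\rho)$. Thus
\begin{equation}\label{length}
|I_-|+|I_+|\ge(1-9/n)\ell .
\end{equation}
Our bounds on the slopes also show that
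\begin{equation}\label{margin}
\text{on $I_\pm$, the slopes of $g$ lie in $\Lambda_\pm$, at least $|\Lambda_\pm|/n$ from its ends.}
\end{equation}

\emph{Step 2: marking nodes.} For each sign, search with slope $\lambda$ and tolerance $e$. Give bonus $\lambda p(v)-g(p(v))$ to nodes whose range meets $I_\pm$, and $-\infty$ to the others. Mark a node with that sign if its computed value is at least $-4e$. Since $g(t)-\lambda t$ is $\Delta$-Lipschitz, we have two facts.
\begin{enumerate}
\item[(i)] If $x$ is tight and $s(x)\in I_\pm$, then by \eqref{sandwich} its path has score at least $-3e$. So all nodes of that path are marked $\pm$.
\item[(ii)] A node marked $\pm$ lies on a path of score at least $-5e$. The box of that path contains a vector $x$ with $s(x)$ within $\delta$ of $I_\pm$, and $F(x)\ge g(s(x))-6e$.
\end{enumerate}

\emph{Step 3: exchanging partial sums.} Let $x$ and $y$ be vectors as in (ii), for the signs $-$ and $+$ respectively. Fix $j$ and put $u=s_j(y)-s_j(x)$. We claim that
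\begin{equation}\label{exchange}
u\le\rho-\delta\quad\text{implies}\quad u\le14n\delta .
\end{equation}
We may assume $u>0$. Exchange the first $j$ coordinates of $x$ and $y$. The new vectors have totals $s(x)+u\le t_-$ and $s(y)-u\ge t_+$, both in $I$. The sum of their objective values is still $F(x)+F(y)$. Using $V\le G\le g+8e$, we get
\begin{align*}
g(s(x))+g(s(y))-12e&\le F(x)+F(y)\\
&\le g(s(x)+u)+g(s(y)-u)+16e\\
&\le g(s(x))+g(s(y))-(\nu_+-\nu_-)u+16e .
\end{align*}
Since $\nu_+-\nu_-=2\Delta/n$, this proves \eqref{exchange}.

\emph{Step 4: sharing the windows.} Cut each window into pieces of length $\rho/2$ and a shorter remainder. This adds at most $2S/\rho\le6nJ/\eps$ windows, so there are still at most $7LnJ/\eps$.

Let $A$ be one of the resulting windows, in layer $j$. Let $A_\pm$ be the convex hull of those points of $A$ that lie in the range of a node of layer $j$ marked $\pm$. We claim that
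\begin{equation}\label{share}
|A_-|+|A_+|\le|A|+15n\delta .
\end{equation}
This is clear if either set is empty. Otherwise, (ii) and (G1) give vectors $x$ and $y$ with $s_j(x)$ within $\delta$ of $\min A_-$, and $s_j(y)$ within $\delta$ of $\max A_+$. Then $s_j(y)-s_j(x)\le\rho/2+2\delta\le\rho-\delta$. By \eqref{exchange},
\[
|A_-|+|A_+|-|A|\le\max A_+-\min A_-\le14n\delta+2\delta,
\]
which proves \eqref{share}.

Let $S_\pm$ be the sum of the lengths $|A_\pm|$. Summing \eqref{share} over the windows gives
\[
S_-+S_+\le S+15n\delta\cdot7LnJ/\eps\le S+J\ell/(\eps n).
\]
By \eqref{length}, there is a sign with $I_\pm$ non-empty and
\begin{equation}\label{choice}
\frac{S_\pm+JD_\pm}{|I_\pm|}\le\frac{(S+JD)/\ell+J/(\eps n)}{1-9/n}.
\end{equation}
Choose this sign. Let $I'=[a',b']=I_\pm$ and $\Lambda'=\Lambda_\pm$, and take the non-empty sets $A_\pm$ as the new windows. Since $(1+1/n)/(1-9/n)\le1+11/n$, condition (C) holds for stage $r+1$.

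\emph{Step 5: the new anchors.} At each endpoint $t$ of $I'$, take as anchor height an integer multiple of $e$ in $[g(t)+10e,\,g(t)+11e]$. It is at least $G(t)+2e$. We claim that
\begin{equation}\label{nested}
G\le G'\le g+11e\quad\text{on }I'.
\end{equation}
Every new generator $(p,H)$ has $H\le g(p)+11e$. By \eqref{margin}, $g(p)+\kappa'(t-p)\le g(t)$ for $t\in I'$. This proves the upper bound.

For the lower bound, note that $\kappa'\ge\kappa$, since $\Lambda'\subset\Lambda$. Let $t\in I'$, and let the old generator $(p,H)$ attain $G(t)$. If $p\in I'$, it is not an old anchor, so it is also a new generator and $G'(t)\ge G(t)$. If $p<a'$, then
\[
G(t)=H+\kappa(a'-p)+\kappa(t-a')\le G(a')+\kappa'(t-a')\le G'(t).
\]
The case $p>b'$ is symmetric. This proves \eqref{nested}.

By \eqref{sandwich} and \eqref{nested}, the increments of $G'$ and $g$ differ by at most $13e$. Since $\Delta'\ge\Delta/4$ and $\ell'\ge\ell/n$, we have $13e\le\Delta\ell/(40n^3)\le E'$. Together with \eqref{margin}, this gives (B).

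Finally, let $x$ be tight for the new stage. Then $F(x)=G'(s(x))\ge G(s(x))\ge F(x)$, so $x$ was tight for the old stage. By the old condition (A) and by (i), its partial sums lie in the new windows. For $a'\le t<a'+\delta'$,
\[
G'(t)\ge G(a')+2e+\lambda(t-a')\ge G(t)+2e-\Delta\delta'>G(t).
\]
So $s(x)$ cannot be such a $t$. The same argument applies at $b'$. This gives (A).
\end{proof}

\subsubsection{Final algorithm}

\begin{algorithm}[ht]
\caption{Bayes weights at a level in $[(1-\eps)q,q]$}\label{alg}
\begin{algorithmic}[1]
\State Choose $L$ and $n$ by \eqref{Ldef}, and set up stage $0$
\For{$r=0,\dots,L-1$}
\State Build a graph for stage $r$ (Lemma~\ref{graph})
\State Compute $\widehat G$ and its convex minorant $g$ (Lemma~\ref{dichotomy})
\If{$\widehat G>g+6e$ somewhere}
\State Find $y$ by the second search of Lemma~\ref{dichotomy}, and go to line 9
\EndIf
\State Form stage $r+1$ on a side satisfying \eqref{choice} (Lemma~\ref{advance})
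\EndFor
\State Find $y$ by a search at stage $L$, with slope $\lambda$, zero bonuses and tolerance $2^{-d-1}$
\State \textbf{return} $q^*=s(y)/J$ and $w_i=y_i/q^*$
\end{algorithmic}
\end{algorithm}

If Algorithm~\ref{alg} stops early, \eqref{goal} holds by Lemma~\ref{dichotomy}. Otherwise $\Delta\ell\le2^{-d-1}$ at stage $L$, by \eqref{Ldef}. Let $x$ be a tight vector of that stage. The last search returns $y$ with $s(y)\in I$ and
\[
F(y)-\lambda s(y)\ge G(s(x))-\lambda s(x)-2^{-d-1}\ge G(s(y))-\lambda s(y)-2^{-d}.
\]
Since $G\ge V$, we again have \eqref{goal}.

\paragraph{Number of steps.}
Each stage uses at most three searches. The other work is sorting, forming the maximum of translates of $\kappa$, taking a planar convex hull, and updating windows. It takes $O(M\log M)$ steps. The quantities $L$, $n$ and $\log M$ are $O(B)$. Hence the two graphs give total costs
\[
O(J^2\eps^{-1}B^7)\qquad\text{and}\qquad O\{J(1+\alpha)^2\eps^{-2}B^{11}\}.
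\]
If $\eps\alpha<1$, the second cost is $O(J\eps^{-4}B^{11})$, and we use the cheaper graph.

If $\eps\alpha\ge1$, the method of \citet[Algorithm 2]{dfko} suffices. In $O(J\log J)$ steps it finds a multiplier $\nu$ and maximizers $x^-\le x^+$ of $F-\nu s$, with $s(x^-)\le\alpha\le s(x^+)$. Change $x^-$ into $x^+$ one coordinate at a time. Each intermediate vector maximizes the same Lagrangian, so it is optimal for its own total. The last one with total at most $\alpha$ has total at least $\alpha-1\ge(1-\eps)\alpha$.

\paragraph{The bit model.}
Here we use the first graph for all $\alpha$. It does not involve $D$, so we set $D=0$ throughout, and no equations need to be solved.

All data of a stage are rational with polynomially many bits. The endpoints of $I$ and of the windows are integer combinations of $\alpha$ and $\eps\alpha/(Jn^{L+4})$. The endpoints of $\Lambda$ are integer multiples of $n^{-L}$ times the initial $\Delta$. The anchor heights were rounded in Step 5.

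An edge weight, and a rational point of the cell that nearly attains it, can be computed to accuracy $\theta$ in time polynomial in $\log(1/\theta)$ and the length of the data. For this, approximate \eqref{zi} from above, project it onto the cell, and compare with the right endpoint. Since $f_j$ is increasing, moving a point up by $u$ loses at most $|\mu|u$. We locate $\zeta_j$ only to within $h$, and treat the $O(1)$ doubtful cells singly.

In the matrix search, the column chosen for a middle row is now within $2\theta$ of the best remaining one. By monotonicity of the column differences, the resulting restriction costs any other row at most $2\theta$. The recursion has depth $O(\log M)$ and there are $J$ layers. So a search has error $O(J\theta\log M)$, and polynomially many bits give each tolerance used above. The rest of the algorithm is exact rational arithmetic. Thus each of the $O(J^2\eps^{-1}B^7)$ steps takes polynomial time. \qed

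\subsection{Proof of Theorem \ref{hard} - Optimal dependence on the tolerance}\label{pf:hard}

Subset Sum asks whether some subset of $m$ given positive integers has sum $T$. It is NP-complete. We also use the following theorem of \citet{abhs}. Under the strong exponential time hypothesis, for every $c>0$ there is a $c'>0$ such that Subset Sum cannot be solved in time $O(T^{1-c}2^{c'm})$.

Discard the integers larger than $T$. Append zeros to get a list $a_1,\dots,a_J$ in which at least half of the entries are zero. We take $J=O(m)$ even and larger than a sufficiently large absolute constant. The instance is solvable if and only if some set of exactly $J/2$ entries has sum $T$. Put
\[
R=8JT,\qquad r_i=\frac12-\frac{a_i}{R},\qquad \alpha=\sum_ir_i+\frac J4+\frac TR,\qquad \eps=\frac1{RJ^2},\qquad\theta=\frac1{R^2J^2}.
\]
Then $r_i\in[1/4,1/2]$ and $0<\alpha\le J$. Give test $i$ the prior of Lemma~\ref{gadget} with $r=r_i$, and let
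\[
\Psi(x)=\sum_i\psi_{r_i}(x_i)=\{J+s(x)\}/2-F(x).
\]
For a set $U$ of indices, let $x^U_i=1$ if $i\in U$, and $x^U_i=r_i$ otherwise. Then
\[
s(x^U)-\alpha=\frac{|U|-J/2}{2}+\frac{\sum_{i\in U}a_i-T}{R}.
\]
This is a multiple of $1/R$, and the last fraction is at most $1/8$ in absolute value. So it vanishes exactly when $U$ has $J/2$ elements and sum $T$.

The derivatives of $f_i(z)$ in $\eta_i$ and $\sigma_i$ are at most one in absolute value. Thus we can round these parameters to rationals with $O(\log R)$ bits, changing $F$ by at most $\theta$ everywhere. Perform the task of Theorem~\ref{main} on the rounded priors, with $q=\alpha/J$ and $d=\lceil\log_2(1/\theta)\rceil$. The resulting thresholds $y$ satisfy $0\le\alpha-s(y)\le1/(RJ)$. Among vectors with total $s(y)$, they minimize the unrounded $\Psi$ to within $3\theta$.

Suppose that the instance has a solution $U$. Lower one coordinate of $x^U$ outside $U$ by $\alpha-s(y)$. By Lemma~\ref{gadget}, the new vector has $\Psi\le C_0\theta$. Hence
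\[
\Psi(y)\le(C_0+3)\theta .
\]

Suppose that there is no solution. Move each $y_i$ to the nearer of $r_i$ and $1$, obtaining some $x^U$. Then $|s(x^U)-s(y)|\ge1/R-1/(RJ)\ge1/(2R)$. By Lemma~\ref{gadget} and the Cauchy--Schwarz inequality,
\[
\Psi(y)\ge c_0\sum_i(y_i-x_i^U)^2\ge\frac{c_0}{4R^2J}=\frac{c_0J}{4}\,\theta .
\]

Since $J$ is large, evaluating $\Psi(y)$ to accuracy $\theta$ decides the instance. The input length and $d$ are polynomial in $m$ and $\log T$. An algorithm with $q^*=q$ performs the task for every $\eps$, which proves the first claim. Since $1/\eps=8J^3T$, an algorithm as in the second claim would solve Subset Sum in time $T^{1-c/2}$ multiplied by a polynomial in $m$. This contradicts the theorem of \citet{abhs}. \qed

\end{document}
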